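# When shot noise makes overfitting benign in wide quantum-classical hybrid neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum-classical hybrid neural network (qcNN) measures each of $N$ data states in $T$ random settings and passes the results to a classical network. If the classical part is infinitely wide and its kernel matrix is invertible, gradient descent fits the training labels exactly, noise included. We determine when the resulting predictor nevertheless converges to the Bayes predictor.

We fix the number of qubits, use the ReLU activation, and let $T/\log N\to\infty$. The labels are bounded, and their mean depends only on the measured marginals. Suppose that each setting receives $s$ shots and that the marginals have a regular distribution of dimension $d$. Put $N'=N/s^{d/2}$. For noisy labels, the trained qcNN is consistent if and only if $N'\to\infty$ and no subsequence has $N'\asymp T^k$ for a fixed integer $k\ge1$. For bounded $s$, the same criterion holds with $N'=N$ and without the regularity assumption. Thus one shot in each of $\log^2N$ settings suffices, whereas exact expectation values fail on regular noisy data. In the limit $T\to\infty$, a suitable choice of $s$ gives the clipped predictor the minimax rate, up to logarithms, for every Hölder smoothness.

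## I. Introduction

### A. Background – Zero training error and finitely many shots

Nakaji, Tezuka and Yamamoto [1] introduced a qcNN whose training can be analyzed exactly. Its quantum part applies fixed random unitaries to the data state and measures an observable. Its classical part is a fully connected network. At infinite width, the neural tangent kernel (NTK) [2] is a nonlinear function of a projected quantum kernel [3]. If the NTK is positive definite, the training error tends to zero.

That theory leaves two questions open. The first is whether the trained network predicts well. A network with zero training error has memorized the label noise, and Ref. [1] suggests early stopping for this reason. Overfitting is called *benign* when the test error approaches the optimum regardless [4].

The second question concerns measurement. The theorems of Ref. [1] use exact expectation values in infinitely many settings, and finite shots are examined only numerically. One would like to know how many shots are needed and how to distribute them among the settings.

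We show that the two questions have a common answer. The measurement schedule decides whether overfitting is benign, and too much accuracy is harmful.

### B. Our contribution

We study ReLU qcNNs with infinitely wide hidden layers and a fixed number of qubits. They are trained to convergence on the squared loss, without regularization. The labels are bounded, and their mean is a function of the measured marginals.

- **An exact criterion.** Let $T/\log N\to\infty$. For noisy labels, Theorem 1 gives a necessary and sufficient condition on $(N,T,s)$ for consistency. It covers all data distributions when $s$ is bounded, and regular distributions when $s$ is arbitrary.
- **One shot per setting suffices.** If $s=1$ and $\log N\ll T=N^{o(1)}$, the network fits every label with high probability and is consistent. No smoothness of the target or of the encoder is needed. At $s=1$, order $\log N$ settings are required merely to fit noisy labels.
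- **A sharp limit on useful shots.** For regular $d$-dimensional data with noisy labels and $T\gg N$, consistency holds exactly when $s=o(N^{2/d})$. In particular, the exact-expectation network is inconsistent on such data when trained to convergence.
- **Near-optimal rates.** In the limit $T\to\infty$, the choice $s\asymp N^{2/(2\beta+d)}$ gives the clipped predictor the rate $N^{-2\beta/(2\beta+d)}$, up to logarithms. This holds for $\beta$-Hölder targets on data of covering dimension $d$, for every $\beta>0$ (Theorem 2).

These results are statistical, and their constants depend on the number of qubits. We claim no computational quantum advantage.

### C. Related works

Benign overfitting in quantum models has been obtained by designing a feature map or kernel with a spiky component [5, 6]. For linear readouts, shot noise is known to regularize and to produce double or triple descent [7–9]. Our readout is nonlinear, the target is nonparametric, and no spike is built into the model.

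In fixed dimension, interpolation with Laplace, Sobolev and ReLU tangent kernels is inconsistent [10–12]. Haas et al. [12] restore consistency, with near-optimal rates, by changing the kernel or the activation. Optimal interpolating local averages were constructed in Ref. [13]. Our failure result for large $s$ extends this line to noisy inputs.

The idea that high dimension induces a ridge appears in Refs. [14, 15]. El Karoui [14] treats signal-plus-noise inputs, and our Proposition 1 is an instance of that phenomenon. When $N$ is polynomial in the input dimension, the splitting by polynomial degree and the error peaks at integer exponents are well established [16–20]. We use the same splitting.

Medvedev, Vardi and Srebro [21] obtained benign overfitting of the Gaussian kernel in a subpolynomial dimension under a Gaussian universality ansatz. Theorem 1 needs no ansatz. It reaches every dimension $T\gg\log N$ and allows a latent signal with state-dependent noise. We know of no earlier proof in this range, even for classical inputs.

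Theorem 2 uses a leave-one-out argument in the manner of Forster and Warmuth [22]. Its approximation step is localized near the data, as in Hamm and Steinwart [23].

### D. Structure of the paper

Section II recalls the qcNN and its NTK. Section III presents the finite-shot kernel, the theorems and their consequences. Section IV concludes. The appendices contain the proofs.

## II. Preliminary: The qcNN and its neural tangent kernel

### A. Problem setting

The data are $N$ independent copies $(\rho_a,y_a)$ of a random pair $(\rho,y)$. Here $\rho$ is an $n$-qubit state, for example the output of an encoding circuit, and $|y|\le1$. The state can be prepared repeatedly.

The data distribution and the architecture are fixed as $N\to\infty$, while $T$ and $s$ may depend on $N$. Positive constants $c,C$ may depend on the fixed objects, but not on $N,T,s$. We write $X\asymp Y$ for $cY\le X\le CY$.

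### B. Quantum part

Divide the qubits into $n_Q=n/m$ blocks of size $m$, with reduced states $\rho^q$. A *setting* is a unitary $U=U^1\otimes\cdots\otimes U^{n_Q}$ whose factors are drawn independently from a unitary 2-design. After applying $U$, one measures $O=\sum_q\mathcal O_q$. Here $\mathcal O_q$ is a fixed traceless observable $\mathcal O$ acting on block $q$. We normalize it by $\mathrm{Tr}\,\mathcal O^2=2^m/n_Q$.

Put $D=n_Q(4^m-1)$, and let $P$ run over the nontrivial Pauli strings on a block. Define $z,v\in\mathbb R^D$ by
$$z_{q,P}=D^{-1/2}\,\mathrm{Tr}(P\rho^q),\qquad U^{q\dagger}\mathcal OU^q=D^{-1/2}\sum_Pv_{q,P}P .$$
The 2-design property gives $\mathbb E\,vv^{\mathsf T}=I$. Moreover,
$$\mathrm{Tr}(\rho\,U^\dagger OU)=v\cdot z,\qquad z\cdot z'=\frac1D\sum_q\big(2^m\,\mathrm{Tr}(\rho^q\rho'^q)-1\big).$$
The second expression is the centered projected quantum kernel of Ref. [1]. It shows that $|z|^2\le1/(2^m+1)$.

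Independence of the blocks and tracelessness give $\mathbb E\,U^\dagger O^2U=I$. Hence the variance of one shot, averaged over the setting, is
$$\mathbb E_U\mathrm{Var}_\rho(U^\dagger OU)=1-|z|^2\ \ge\ 2/3.\tag{1}$$
This lower bound holds for every state, including pure states.

We draw $T$ independent settings $U_1,\dots,U_T$ once and use them for all training and test states. Ref. [1] writes $n_0$ for $T$. Let $u_i$ be the mean of $s$ independent shots in setting $i$, with $s=\infty$ denoting the exact expectation value. The classical input is
$$x=(u_1/\sqrt T,\dots,u_T/\sqrt T,\ \xi),\qquad \hat x=x/|x|,$$
where $\xi>0$ is the bias coefficient. Note that $\xi\le|x|\le C$.

### C. Classical part

The classical part is a ReLU network with $L\ge2$ layers in the NTK parametrization. It has biases in its first and last layers. For $L=2$ this is exactly the network of Ref. [1]. For $L>2$ we omit the intermediate biases.

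Define
$$\kappa_0(t)=\tfrac12+\tfrac1\pi\arcsin t,\qquad \kappa_1(t)=t\kappa_0(t)+\tfrac1\pi\sqrt{1-t^2}.$$
Starting from $g_1=\theta_1=t$, set
$$g_{\ell+1}=\kappa_1(g_\ell),\qquad \theta_{\ell+1}=\theta_\ell\,\kappa_0(g_\ell)+g_{\ell+1}.$$
At infinite hidden width the NTK is [2, 24]
$$\Theta(x,x')=|x||x'|\,\kappa(\hat x\cdot\hat x')+\xi^2,\qquad \kappa=2^{1-L}\theta_L .$$

Run gradient flow on the squared loss to convergence, and average over the initialization or subtract the initial output. The resulting predictor is [1, 2]
$$\hat f(x)=\sum_bw_b(x)\,y_b,\qquad w(x)=K^+\big(\Theta(x_b,x)\big)_b,\qquad K_{ab}=\Theta(x_a,x_b).\tag{2}$$
Here $K^+$ is the pseudoinverse. If $K$ is invertible, $\hat f$ fits all the labels.

We need only the following known properties of $\kappa$; compare Ref. [25]. Appendix A gives a proof.

**Lemma 1.** *We have $\kappa(t)=\sum_{j\ge0}a_jt^j$ with $a_j\ge0$, and $a_j\ge c(j+1)^{-3/2}$ for even $j$. For $0<\delta\le1$, $\kappa(1)-\kappa(1-\delta)\asymp\sqrt\delta$. For some $C_*>0$,*
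$$A(J):=\sum_{j\ge J}a_j\sim C_*J^{-1/2}\qquad(J\to\infty).$$

A feature map for $\Theta$ is $\phi(x)=\xi\oplus\bigoplus_j\sqrt{a_j}\,|x|\,\hat x^{\otimes j}$. The kernel norm $\|g\|$ is the least norm of a vector $W$ with $g=\langle W,\phi(\cdot)\rangle$. Lemma 1 implies
$$A(J)\le CJ^{-1/2},\qquad\sum_{j\le J}ja_j\le C\sqrt J,\qquad\|\phi(x)-\phi(x')\|^2\le C|x-x'|.\tag{3}$$

## III. Finite-shot model

### A. Quantum neural tangent kernel

For $s<\infty$, put
$$r(z)^2=|z|^2+\xi^2+\frac{1-|z|^2}{s},\qquad\gamma(z)=\frac{(z,\xi)}{r(z)}.$$

**Proposition 1.** *Fix $N$ and $s<\infty$. As $T\to\infty$, almost surely for all training and test points,*
$$\Theta(x_a,x_b)\to\Theta_s(z_a,z_b)+\delta_{ab}\Delta_s(z_a),$$
*where*
$$\Theta_s(z,z')=r(z)r(z')\kappa\big(\gamma(z)\cdot\gamma(z')\big)+\xi^2,\qquad
\Delta_s=r^2\big(\kappa(1)-\kappa(|\gamma|^2)\big)\asymp s^{-1/2}.$$

The proof is in Appendix A. We denote this limit by $T=\infty$. The network still fits its recorded training inputs exactly. On freshly measured states, it performs kernel ridge regression with kernel $\Theta_s$ and ridge $\Delta_s$.

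### B. Theorems

Let $f^*(z)=\mathbb E[y\mid z]$, and let $\mu$ be the law of $z$. We use the following terms.

- **Assumption (M)** states that $\mathbb E[y\mid\rho]=f^*(z)$. It is automatic when $m=n$.
- The labels are **noisy** if $\mathrm{Var}(y\mid\rho)\ge\sigma^2$ almost surely, for some $\sigma>0$.
- The law $\mu$ is **$d$-regular** if $\mu(B(z,t))\asymp t^d$ for all $z$ in its support and $0<t\le1$. For example, this holds if $z$ is a bi-Lipschitz function of a classical input with density bounded above and below on $[0,1]^d$.
- The qcNN is **consistent** if $\hat f(x)-f^*(z)\to0$ in probability at a fresh test state. The probability includes the settings, the data and all shots.

Write $[\hat f]$ for $\hat f$ clipped to $[-1,1]$. Under (M), consistency is equivalent to convergence of the mean squared error of $[\hat f]$ to the Bayes error. For labels $\pm1$, it implies that $\mathrm{sign}\,\hat f$ approaches the Bayes classification error.

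**Theorem 1.** *Assume (M) and $T/\log N\to\infty$. Suppose that one of the following holds:*

*(a) $s$ is bounded and $\mu$ is arbitrary. In this case set $d=0$.*

*(b) $\mu$ is $d$-regular with $d>0$, and $s\in\{1,2,\dots,\infty\}$ is arbitrary.*

*Put $N'=Ns^{-d/2}$ and consider the condition*
$$N'\to\infty,\qquad\big|\log(N'/T^k)\big|\to\infty\quad\text{for every fixed integer }k\ge1.\tag{4}$$

*(i) If (4) holds, the qcNN is consistent and fits all training labels with probability tending to one.*

*(ii) If the labels are noisy and (4) fails, the qcNN is not consistent.*

Appendices B–D contain the proof. We call a subsequence with $N'\asymp T^k$ a *resonance* of order $k$.

The next theorem concerns rates and does not need (M).

**Theorem 2.** *Let $T=\infty$, $s<\infty$ and $N\ge2$.*

*(i) Suppose that the support of $\mu$ can be covered by $Ct^{-d}$ balls of radius $t$ for every $t\le1$. Suppose also that $f^*$ is the restriction of a $\beta$-Hölder function on $\mathbb R^D$, where $\beta>0$. Then*
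$$\mathbb E\big([\hat f]-f^*\big)^2\le C\left(s^{-\beta}+\frac{s^{d/2}\log^D(Ns)}N\right).$$

*(ii) If $s=1$ and $f^*$ is a polynomial, then for every $\mu$ this error is at most $C(\log N)^D/N$.*

Appendix E contains the proof.

### C. Consequences of Theorem 1 and Theorem 2

**Corollary 1.** *Assume (M) and let $s=1$. If $T/\log N\to\infty$ and $T=N^{o(1)}$, the qcNN is consistent and fits all labels with probability tending to one.*

Indeed, $N/T^k\to\infty$ for every fixed $k$. The lower limit on $T$ is nearly optimal for interpolation. With one shot per setting there are at most $C^T$ possible inputs. If $T\le c\log N$ for a small $c$, most training points share an input with another point, so noisy labels cannot all be fitted.

**Corollary 2.** *Assume (M), noisy labels and a $d$-regular law with $d>0$. If $T/N\to\infty$ or $T=\infty$, the qcNN is consistent if and only if $s=o(N^{2/d})$.*

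For finite $T$ this follows because no resonance can occur. For $T=\infty$ and finite $s$, use Proposition 1 along a sufficiently fast sequence $T=T_N$. For $T=s=\infty$, Appendix D.1 applies directly with $x=(z,\xi)$.

In Theorem 2(i), the choice $s\asymp N^{2/(2\beta+d)}$ gives the bound $CN^{-2\beta/(2\beta+d)}\log^DN$. For integer $d$, this exponent is the minimax exponent of nonparametric regression [26]. Thus $s^{-1/2}$ acts as a bandwidth. Theorem 2(ii) covers labels produced by measuring a fixed number of copies of the state, when $m=n$.

### D. Why only resonances of fixed order matter

The following outline describes the proof of Theorem 1. About $N'$ training states lie within the distance $s^{-1/2}$ resolved by the kernel. Expand the kernel by its degree in the shot noise, and let $k$ be the degree at which $\binom Tk$ reaches $N'$.

Lower degrees contribute a matrix of approximately low rank. Higher degrees contribute an almost diagonal matrix of size $(ks)^{-1/2}$, which acts as a ridge. Only degrees near $k$ transmit label noise to a test point.

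For a resonance of fixed order, these degrees carry a constant fraction of the ridge. If $k\to\infty$, they occupy a window of width $o(k)$. The slow tail $A(J)\sim C_*J^{-1/2}$ then makes their relative weight vanish.

## IV. Conclusion

Under the assumptions of Theorem 1, the measurement schedule completely determines whether a wide ReLU qcNN overfits noisy labels benignly. Slightly more than $\log N$ single shots per state suffice. On regular data, order $N^{2/d}$ shots per setting destroy consistency. Quantum mechanics enters through Eq. (1), which guarantees the regularizing noise for every state.

We have not obtained rates at finite $T$, bounds for finite hidden width, or estimates uniform in the number of qubits. The boundary regime $T\asymp\log N$ also remains open.

## References

1. K. Nakaji, H. Tezuka, N. Yamamoto, Quantum-classical hybrid neural networks in the neural tangent kernel regime, arXiv:2109.03786.
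2. A. Jacot, F. Gabriel, C. Hongler, Neural tangent kernel: convergence and generalization in neural networks, NeurIPS (2018).
3. H.-Y. Huang et al., Power of data in quantum machine learning, Nat. Commun. 12, 2631 (2021).
4. P. Bartlett, P. Long, G. Lugosi, A. Tsigler, Benign overfitting in linear regression, PNAS 117 (2020).
5. E. Peters, M. Schuld, Generalization despite overfitting in quantum machine learning models, Quantum 7, 1210 (2023).
6. J. Tomasi, S. Anthoine, H. Kadri, Benign overfitting with quantum kernels, preprint (2025).
7. S. Meyer et al., Shaping double descent in quantum extreme learning through model design, arXiv:2610.06581.
8. G. Lo Monaco et al., Who can sample forever? Shot noise effects in quantum linear regression, arXiv:2610.12015.
9. G. Lo Monaco et al., Triple descent in quantum linear regression, arXiv:2611.00272.
10. A. Rakhlin, X. Zhai, Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon, COLT (2019).
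11. S. Buchholz, Kernel interpolation in Sobolev spaces is not consistent in low dimensions, COLT (2022).
12. M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart, Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension, NeurIPS (2023).
13. M. Belkin, A. Rakhlin, A. Tsybakov, Does data interpolation contradict statistical optimality?, AISTATS (2019).
14. N. El Karoui, On information plus noise kernel random matrices, Ann. Statist. 38 (2010).
15. T. Liang, A. Rakhlin, Just interpolate: kernel "ridgeless" regression can generalize, Ann. Statist. 48 (2020).
16. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari, Linearized two-layers neural networks in high dimension, Ann. Statist. 49 (2021).
17. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari, When do neural networks outperform kernel methods?, NeurIPS (2020).
18. T. Liang, A. Rakhlin, X. Zhai, On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels, COLT (2020).
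19. L. Xiao, H. Hu, T. Misiakiewicz, Y. Lu, J. Pennington, Precise learning curves and higher-order scaling limits for dot product kernel regression, NeurIPS (2022).
20. D. Barzilai, O. Shamir, Generalization in kernel regression under realistic assumptions, ICML (2024).
21. M. Medvedev, G. Vardi, N. Srebro, Overfitting behaviour of Gaussian kernel ridgeless regression: varying bandwidth or dimensionality, NeurIPS (2024).
22. J. Forster, M. Warmuth, Relative expected instantaneous loss bounds, J. Comput. Syst. Sci. 64 (2002).
23. T. Hamm, I. Steinwart, Adaptive learning rates for support vector machines working on data with low intrinsic dimension, Ann. Statist. 49 (2021).
24. Y. Cho, L. Saul, Kernel methods for deep learning, NeurIPS (2009).
25. A. Bietti, F. Bach, Deep equals shallow for ReLU networks in kernel regimes, ICLR (2021).
26. C. Stone, Optimal global rates of convergence for nonparametric regression, Ann. Statist. 10 (1982).
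27. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Sec. XIII.5, Theorem 5.

## Appendix A: Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** The Taylor coefficients of $\kappa_0$ are nonnegative. So are those of $\kappa_1$, since $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/\pi$. The recursion preserves nonnegativity and gives $\theta_{\ell+1}\ge\theta_\ell/2$ coefficientwise. The bound on the even coefficients follows from the constant term and the term $t\arcsin(t)/\pi$ in $\theta_2$.

As $\delta\to0$,
$$1-\kappa_0(1-\delta)\sim\sqrt{2\delta}/\pi,\qquad1-\kappa_1(1-\delta)\sim\delta.$$
Induction gives $\theta_L(1)-\theta_L(1-\delta)\sim\binom L2\sqrt{2\delta}/\pi$. This and monotonicity prove the second assertion. It also gives
$$\sum_{j\ge0}A(j+1)t^j=\frac{\kappa(1)-\kappa(t)}{1-t}\sim C(1-t)^{-1/2}.$$
Karamata's theorem [27] states that monotone nonnegative coefficients with this asymptotic generating function are asymptotic to $Cj^{-1/2}/\sqrt\pi$. ∎

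**Proof of Proposition 1.** Condition on the states. The law of large numbers and Eq. (1) give
$$x_a\cdot x_b\to z_a\cdot z_b+\xi^2+\delta_{ab}(1-|z_a|^2)/s.$$
Substitute this into $\Theta$. Since $1-|\gamma|^2\asymp1/s$, Lemma 1 gives $\Delta_s\asymp s^{-1/2}$. ∎

## Appendix B: Structure of the kernel matrix

From now on, the test point is point $N+1$, and kernel matrices include all $N+1$ points. We write $\|\cdot\|_p$ for Schatten norms. The matrix $H_{\rm off}$ is $H$ with its diagonal removed.

### 1. Geometry of the inputs

Let $V$ have rows $v_1,\dots,v_T$. By Chebyshev's inequality, with probability tending to one,
$$\|V^{\mathsf T}V/T-I\|+\Big\|T^{-1}\sum_iU_i^\dagger O^2U_i-I\Big\|\le T^{-1/4}.$$
In Appendices B–D we condition on settings with this property.

Write $x=\bar x+\zeta$, where $\bar x=(Vz/\sqrt T,\xi)$. Let $\nu_i(\rho)$ be the variance of one shot in setting $i$. Given $\rho$, the coordinates $\zeta_i$ are independent and centered, with variance $\nu_i(\rho)/(sT)$. By Hoeffding's lemma they are sub-Gaussian with variance parameter $C/(sT)$. Uniformly in $\rho$,
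$$T^{-1}\sum_i\nu_i(\rho)=1-|z|^2+o(1).\tag{B1}$$

On bounded vectors with last coordinate $\xi$, normalization is bi-Lipschitz, and normalized inner products stay away from $-1$. Hence any two such vectors satisfy
$$\max\{|\hat x\cdot\hat x'|,\tfrac12\}\le e^{-c|x-x'|^2}.\tag{B2}$$

For the rest of this appendix, assume the hypotheses of Theorem 1 and $N'\to\infty$. In both cases (a) and (b), the support of $\mu$ is covered by $Cs^{d/2}$ balls of radius $s^{-1/2}$. Every ball of this radius has mass at most $Cs^{-d/2}$. Summing over a grid gives, for fixed $t>0$,
$$\sup_z\int e^{-ts|z-z'|^2}d\mu(z')\le C_ts^{-d/2}.\tag{B3}$$

Let $\mathcal V$ be the span of the columns of $V$ and the last coordinate axis. It has dimension at most $D+1$ and contains every $\bar x$. Superscripts $\parallel$ and $\perp$ denote components in $\mathcal V$ and $\mathcal V^\perp$. Write
$$\hat x_a=\sqrt{1-p_a}\,\alpha_a+\sqrt{p_a}\,\omega_a,$$
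with unit vectors $\alpha_a\in\mathcal V$ and $\omega_a\in\mathcal V^\perp$.

For $a\ne b$, set $B_{ab}=2\sqrt s\,|\omega_a\cdot\zeta_b|$. Conditionally on the states and on $x_a$, the sub-Gaussian bound gives
$$\mathbb E\,e^{2c_1TB_{ab}^2}\le2,\qquad\mathbb E\,B_{ab}^{2l}\le(C_1l/T)^l\quad(l\ge1).\tag{B4}$$

Let $\mathcal E$ be the event that, for all $a\ne b$,
$$\tfrac12\le s|\zeta_a|^2\le2,\qquad s|\zeta_a^\parallel|^2\le\tfrac14,\qquad B_{ab}\le\tfrac12.$$
Bernstein's inequality, (B1) and the sub-Gaussian tails give $\mathbb P(\mathcal E^c\mid\text{states})\le CN^2e^{-cT}\to0$. On $\mathcal E$ we have $p_a\asymp1/s$ and $|\omega_a\cdot\omega_b|\le B_{ab}$.

### 2. Expansion by noise degree

Let $G_{ab}=\kappa(\hat x_a\cdot\hat x_b)$ and $q_{jh}(p)=a_j\binom jhp^h(1-p)^{j-h}$. The binomial theorem gives
$$G_{ab}=\sum_{0\le h\le j}\sqrt{q_{jh}(p_a)q_{jh}(p_b)}\,(\alpha_a\cdot\alpha_b)^{j-h}(\omega_a\cdot\omega_b)^h .$$
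Each term is a positive semidefinite matrix. For a set $S$ of pairs $(j,h)$, let $G^S$ be the corresponding partial sum.

For an integer $l\ge1$ and a fixed $M\ge1$, define
$$H=H(l,M)=G^{\{h\ge l,\ j\ge ls/M\}},\qquad\lambda=(ls)^{-1/2}.$$
Constants are independent of $M$ unless marked otherwise. We claim that on $\mathcal E$,
$$H_{aa}\asymp\lambda,\qquad|H_{ab}|\le C\lambda\,|\omega_a\cdot\omega_b|^l\,e^{-cs|z_a-z_b|^2/M}\quad(a\ne b).\tag{B5}$$

For the upper bound on the diagonal, Markov's inequality and (3) give
$$H_{aa}\le\sum_ja_j\min(1,jp_a/l)\le C\lambda.$$
For the lower bound, take $j\ge Cls$ with $C$ so large that $jp_a\ge4l$. Chebyshev's inequality gives $\mathbb P(\mathrm{Bin}(j,p_a)\ge l)\ge1/2$. Thus $H_{aa}\ge A(Cls)/2\ge c\lambda$.

For the off-diagonal bound, put $\theta=\max\{|\alpha_a\cdot\alpha_b|,1/2\}$. Every term of $H$ has $j-l\ge s/M-1$, so
$$|\alpha_a\cdot\alpha_b|^{j-h}|\omega_a\cdot\omega_b|^h\le|\omega_a\cdot\omega_b|^l\theta^{j-l}\le2|\omega_a\cdot\omega_b|^l\theta^{s/M}.$$
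Apply (B2) to $x_a^\parallel,x_b^\parallel$, using $|x_a^\parallel-x_b^\parallel|^2\ge c|z_a-z_b|^2-C/s$. The Cauchy–Schwarz inequality over $(j,h)$ completes the proof of (B5).

Equations (B3)–(B5) also give
$$\mathbb E\,1_{\mathcal E}\|H_{\rm off}\|_2^2\le C_MN\lambda^2\,N'(C_1l/T)^l.\tag{B6}$$

**Lemma 2.** *If $\log N'\le Cl\log(T/\log N')$, then $G\succeq c\lambda I$ and $K\succeq c\lambda I$ with probability tending to one.*

*Proof.* Put
$$\tau^2=\frac{\log N'}{c_1T},\qquad l'=2+\left\lceil\frac{4\log N'}{\log(1/\tau^2)}\right\rceil .$$
Then $\tau\to0$, $\tau^{l'-2}\le N'^{-2}$ and $l'\le Cl$. We have $G\succeq H(l',1)$. By (B5) and Gershgorin's theorem, it suffices to show that
$$\max_a\sum_{b\ne a}g_{ab}|\omega_a\cdot\omega_b|^{l'}\to0$$
in probability, where $g_{ab}=e^{-cs|z_a-z_b|^2}$.

On $\mathcal E$, the sum is at most
$$\tau^{l'}\sum_{b\ne a}g_{ab}+X_a,\qquad X_a=\sum_{b\ne a}g_{ab}B_{ab}^2\,1_{B_{ab}>\tau}.$$
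Conditionally on point $a$, the summands for different $b$ are independent.

By (B3) and the Chernoff bound, $\max_a\sum_bg_{ab}\le C(N'+\log N)$ with probability tending to one. Eventually $\tau^2\log N\le\log N'$, so the first term is $O(1/N')$.

For the second term, use $e^{gt}\le1+g(e^t-1)$ for $0\le g\le1$. Together with (B4) and (B3), this gives
$$\mathbb E[e^{c_1TX_a}\mid\text{point }a]\le\exp\Big(2e^{-c_1T\tau^2}\sum_{b\ne a}\mathbb E[g_{ab}\mid z_a]\Big)\le C.$$
Thus $\mathbb P(\max_aX_a>\epsilon)\le CNe^{-c_1\epsilon T}\to0$ for every $\epsilon>0$. The bound for $K$ follows from $K_{ab}=|x_a||x_b|G_{ab}+\xi^2$. ∎

**Lemma 3.** *Let $0\le k<l$ and $l^D\binom{T+k}k=o(N')$. Suppose that $l=k+1$, or that $l\to\infty$ and $k/l\to1$. Then on $\mathcal E$,*
$$G=H+R+E,\qquad\mathrm{rank}\,R=o(N),\qquad\|E\|_1\le(CM^{-1/2}+o(1))N\lambda .$$

*Proof.* Divide the terms outside $H$ into four groups. Since the terms are positive semidefinite, a bound on their diagonal entries also bounds their trace norm.

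*Terms with $h\le k$ and $j>Mls$.* Their diagonal is at most $A(Mls)\le C\lambda/\sqrt M$.

*Terms with $h\ge l$ and $j<ls/M$.* By Markov's inequality, their diagonal is at most
$$\frac{p_a}l\sum_{j<ls/M}ja_j\le C\lambda/\sqrt M.$$

*Terms with $k<h<l$.* There are none if $l=k+1$. Otherwise, fix a small $\delta>0$. By Lemma 1, the indices $j$ with $|jp_a-l|\le\delta l$ have total weight at most $(C\delta+o(1))\lambda$. For all other $j$ and large $N$, Chebyshev's inequality gives
$$\mathbb P\big(k<\mathrm{Bin}(j,p_a)<l\big)\le\frac C{\delta^2l}\min(1,jp_a/l).$$
These indices contribute at most $C\lambda/(\delta^2l)$. Since $\delta$ is arbitrary, the whole group has diagonal $o(\lambda)$.

*Terms with $h\le k$ and $j\le Mls$.* They form the Gram matrix of the vectors
$$F(\hat x_a)=\bigoplus_{j\le Mls}\sqrt{a_j}\,\Pi_k\hat x_a^{\otimes j},$$
where $\Pi_k$ projects onto tensors with at most $k$ factors in $\mathcal V^\perp$.

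The pair $(\hat x_a^\parallel,\sqrt{p_a})$ lies within $C/\sqrt s$ of $(\bar x_a/|\bar x_a|,0)$, which is a Lipschitz function of $z_a$. These pairs can therefore be divided into at most
$$Cs^{d/2}(Ml)^{(D+2)/2}\le C_Ms^{d/2}l^D$$
cells of diameter $\eta=(Mls)^{-1/2}$.

Replace each pair by a representative pair from its cell, leaving $\omega_a$ unchanged. This gives unit vectors $\hat x_a'$ with $|\hat x_a-\hat x_a'|\le\eta$. Hence
$$\|F(\hat x_a)-F(\hat x_a')\|^2\le\eta^2\sum_{j\le Mls}ja_j\le C\lambda/\sqrt M.$$
Within one cell, $F(\hat x_a')$ is a polynomial of degree at most $k$ in $\omega_a$. All these vectors therefore span a space of dimension at most
$$C_Ms^{d/2}l^D\binom{T+k}k=o(N).$$
Project the original vectors $F(\hat x_a)$ onto this space and its complement. The first Gram matrix has rank $o(N)$, and the second has trace at most $CN\lambda/\sqrt M$. ∎

## Appendix C: Proof of Theorem 1(i)

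It suffices to prove the conclusion along a further subsequence of every subsequence.

**Choice of degrees.** We find $k,l$ that satisfy the hypotheses of Lemmas 2 and 3 and
$$N'(C_1l/T)^l\to0.\tag{C1}$$

Suppose first that $\log N'/\log T$ is bounded. By (4), we may assume that $N'/T^k\to\infty$ and $N'/T^{k+1}\to0$ for a fixed $k\ge0$. Then $l=k+1$ works.

Otherwise we may assume that $\log N'/\log T\to\infty$. Let $k_*$ be the least positive integer with $(T/k_*)^{k_*}\ge N'$. Then $k_*\to\infty$ and $k_*\le\lceil\log N'\rceil$. Thus $Q=T/k_*\to\infty$, and
$$Q^{k_*-1}<N'\le Q^{k_*}.$$
Put
$$\delta=k_*^{-1/2}+(\log Q)^{-1/2},\qquad k=\lfloor(1-\delta)k_*\rfloor,\qquad l=\lceil(1+\delta)k_*\rceil .$$
Both $l^D\binom{T+k}k/N'$ and $N'(C_1l/T)^l$ are at most
$$C^{k_*}Q^{1-\delta k_*}\le(CQ^{-\delta/2})^{k_*}\to0.$$
Finally, $T/\log N'\ge Q/\log Q\ge\sqrt Q$, so $\log N'\le2l\log(T/\log N')$.

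**The inverse matrix is almost diagonal.** Fix $M$ and put $\epsilon=M^{-1/2}$. Combine Lemmas 2 and 3 with (B5), (B6) and (C1), using $\|H_{\rm off}\|_1\le\sqrt{N+1}\|H_{\rm off}\|_2$. We obtain an event $\mathcal G$, determined by the states and shots, whose probability tends to one and on which
$$K/\lambda=\Delta+R+E\succeq cI.$$
Here $\Delta$ is diagonal with entries $\Delta_a\asymp1$, $\mathrm{rank}\,R\le\epsilon N$, and $\|E\|_1\le C\epsilon N$.

The matrix
$$Y=\lambda K^{-1}-\Delta^{-1}=-\lambda K^{-1}(R+E)\Delta^{-1}$$
has operator norm at most $C$. Let $\Pi$ project onto the range of $K^{-1}R$. Then $\|\Pi Y\|_1\le C\epsilon N$ by the rank bound, and $\|(I-\Pi)Y\|_1\le C\|E\|_1$. Consequently,
$$\|Y\|_2^2\le\|Y\|\,\|Y\|_1\le C\epsilon N.\tag{C2}$$

**Approximation of the target.** Choose a bounded continuous $f$ with $\mathbb E(f-f^*)^2\le\epsilon$. The linear map $\Lambda x=(\tilde z,\xi)$, with $\tilde z=V^{\mathsf T}u/T$, has norm at most $2$. Also $\tilde z-z\to0$ in probability.

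The vector $\Lambda\hat x$ lies in a fixed compact set whose last coordinate is positive. The quantity $f(\tilde z)/|x|$ is a fixed continuous function of this vector. Even polynomials separate the points of that set. By the Stone–Weierstrass theorem, there is an even polynomial $P$, independent of $N$, such that $g(x)=|x|P(\Lambda\hat x)$ satisfies
$$\mathbb E\big(g(x)-f^*(z)\big)^2\le C\epsilon+o(1).$$
Since $a_j>0$ for even $j$ and $\|\Lambda\|\le2$, we have $\|g\|\le C_\epsilon$.

**Leave-one-out identity.** Let $\hat f_{-a}$ be the predictor trained on all points except $a$. Block inversion gives
$$y_a-\hat f_{-a}(x_a)=\frac{(K^{-1}y)_a}{(K^{-1})_{aa}}.\tag{C3}$$

Put $e_a=y_a-f^*(z_a)$. By (M), these variables are independent and centered conditionally on all states and shots. Let $\mathbf f^*$ and $\mathbf g$ be the vectors of values of $f^*$ and $g$. Define
$$Z=\lambda K^{-1}y-\Delta^{-1}e=Ye+\lambda K^{-1}(\mathbf f^*-\mathbf g)+\lambda K^{-1}\mathbf g.$$
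We have $\|\lambda K^{-1}\mathbf g\|^2\le C\lambda\,\mathbf g^{\mathsf T}K^{-1}\mathbf g\le C\|g\|^2$. Together with (C2), this gives
$$\mathbb E\,1_{\mathcal G}|Z|^2\le C\epsilon N+o(N).$$

By (C3),
$$\hat f_{-a}(x_a)-f^*(z_a)=\frac{e_aY_{aa}-Z_a}{\Delta_a^{-1}+Y_{aa}}.$$
Its square, truncated at $1$, is at most $C(Y_{aa}^2+Z_a^2)$. Average over $a$ and use exchangeability to obtain
$$\limsup_N\mathbb E\min\big\{1,(\hat f(x)-f^*(z))^2\big\}\le C\epsilon .$$
Letting $M\to\infty$ proves consistency. Lemma 2 makes the training matrix invertible, which proves exact fitting. ∎

## Appendix D: Proof of Theorem 1(ii)

Condition on all states and shots, and put $S=\hat f(x)-f^*(z)$. The labels are independent, bounded and noisy. Equation (2) therefore gives
$$\mathbb ES^2\ge(\mathbb ES)^2+\sigma^2|w|^2,\qquad\mathbb ES^4\le C\big((\mathbb ES)^4+|w|^4\big).$$
By the Paley–Zygmund inequality, $\mathbb P(|S|\ge\sigma|w|/2)\ge c$. Consistency would thus imply
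$$|w(x)|\to0\quad\text{in probability}.\tag{D1}$$
By Markov's inequality, this would also hold conditionally on some sequence of settings admitted in Appendix B. We contradict it along a subsequence on which (4) fails.

### 1. Too many shots

Suppose that $N'$ is bounded. Then we are in case (b), and $s\ge cN^{2/d}$.

With probability at least $3/4$, some training input satisfies $|x-x_b|\le CN^{-1/d}$. To see this, use regularity for the nearest $z_b$ and Markov's inequality for the two noise vectors. The weights $w$ minimize the distance between $\phi(x)$ and $\sum_bw_b\phi(x_b)$. On this event, (3) therefore gives, for every $F$ of finite kernel norm,
$$\Big|F(x)-\sum_bw_bF(x_b)\Big|^2\le CN^{-1/d}\|F\|^2.\tag{D2}$$

Take $J=\lfloor\epsilon N^{2/d}\rfloor$ and
$$F(x')=\frac{|x'|}{A(J)}\sum_{j\ge J}a_j(\hat x\cdot\hat x')^j.$$
Then $F(x)\ge\xi$ and $\|F\|^2\le1/A(J)\le C\sqrt J$. For a sufficiently small fixed $\epsilon$, Eq. (D2) gives $\sum_bw_bF(x_b)\ge\xi/2$.

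On the other hand, (B2) gives
$$F(x_b)^2\le C\exp\big(-cJ|z-z_b|^2+CJ|\zeta-\zeta_b|^2\big).$$
Jensen's inequality over the coordinates shows that $\mathbb E[e^{cs|\zeta|^2}\mid\rho]\le C$ for finite $s$. For $s=\infty$ the noise is zero. Since $J\le C\epsilon s$, regularity yields
$$\mathbb E\sum_bF(x_b)^2\le CNJ^{-d/2}\le C_\epsilon$$
when $\epsilon$ is small. Markov's inequality and Cauchy–Schwarz now give $|w|\ge c$ with probability at least $1/2$. This contradicts (D1).

### 2. Resonance

Suppose that $N'\asymp T^k$ for a fixed $k\ge1$. Use Appendix B with $l=k$, and apply Lemma 3 with lower degree $k-1$. Thus $\lambda\asymp s^{-1/2}$.

Partition $\mathbb R^D$ into cubes of diameter $\xi/\sqrt s$. At most $Cs^{d/2}=o(N)$ cubes meet the support, and each has mass at most $Cs^{-d/2}$. Write $a\sim b$ if $a\ne b$ and $z_a,z_b$ lie in the same cube. Then $\mathbb P(a\sim b)\asymp s^{-d/2}$.

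Put $H^\circ_{ab}=1_{a\sim b}H_{ab}$. By (B4) and (B5),
$$\mathbb E\,1_{\mathcal E}\|H^\circ\|_2^2\le CN\lambda^2.\tag{D3}$$
We derive incompatible bounds on the trace norm of $H^\circ$.

**Upper bound.** By Lemma 2, $P=\lambda K^{-1}$ has bounded norm with probability tending to one. The leave-one-out weights at $a$ are $-P_{ab}/P_{aa}$. Thus (D1) and exchangeability imply $\|P_{\rm off}\|_2^2=o(N)$ in probability.

The number $1/(K^{-1})_{aa}$ is the squared distance from $\phi(x_a)$ to the span of the other features. On $\mathcal E$, Eq. (3) bounds it by $C\lambda$ whenever $a$ is not alone in its cube. Hence $P_{aa}\ge c$ for all but $o(N)$ indices.

There is therefore a diagonal matrix $P_0$, with entries of order one, such that $\|P-P_0\|_2^2=o(N)$ in probability. Splitting its spectrum writes $P-P_0$ as a matrix of rank $o(N)$ plus one of operator norm $o(1)$. The resolvent identity shows that $P^{-1}-P_0^{-1}$ has the same form.

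Pass from $K$ to $G$ and apply Lemma 3. With probability tending to one,
$$H-\lambda\Delta=R+E,$$
where $\Delta$ is bounded and diagonal, $\mathrm{rank}\,R=o(N)$, and $\|E\|_1\le(CM^{-1/2}+o(1))N\lambda$. Projection onto the range of $R$ gives
$$\|H-\lambda\Delta\|_1\le\sqrt{\mathrm{rank}\,R}\;\|H-\lambda\Delta\|_2+\|E\|_1.$$
By (B5) and (B6), the first term is $o(N\lambda)$ in probability.

Removing the diagonal increases the trace norm by at most a factor of two. Restricting to diagonal blocks does not increase it. Equation (D3) makes $1_{\mathcal E}\|H^\circ\|_1/(N\lambda)$ uniformly integrable. Hence
$$\mathbb E\,1_{\mathcal E}\|H^\circ\|_1\le(CM^{-1/2}+o(1))N\lambda.\tag{D4}$$

**Lower bound.** For a pair $a,b$, let $\chi_i=s\zeta_{a,i}\zeta_{b,i}$. Define the test matrix
$$W_{ab}=1_{a\sim b}\sum_{S\subset\{1,\dots,T\},\,|S|=k}\ \prod_{i\in S}\chi_i .$$

Condition on the states. In a nonzero term of $\mathbb EW_{ab}^4$, every index occurs at least twice. Thus $\mathbb EW_{ab}^4\le CT^{-2k}$. For four distinct points, a term of $\mathbb E\,W_{ab}W_{bc}W_{ce}W_{ea}$ survives only if all four sets $S$ coincide. That expectation is at most $CT^{-3k}$.

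The expected numbers of quadruples and triples in a common cube are $O(NN'^3)$ and $O(NN'^2)$. Therefore
$$\mathbb E\|W\|_4^4\le CN.\tag{D5}$$

Next, condition on states with $a\sim b$. The estimates below are uniform in those states. The terms of $H_{ab}$ with $h>k$ total at most $C\lambda B_{ab}^{k+1}$ in absolute value on $\mathcal E$. The terms with $h=k$ equal
$$\Psi(t)\,(\hat x_a^\perp\cdot\hat x_b^\perp)^k,\qquad t=\hat x_a^\parallel\cdot\hat x_b^\parallel,\qquad
\Psi(t)=\sum_{j\ge\max(k,ks/M)}a_j\binom jkt^{j-k}.$$

Put $r_a^2=\mathbb E|x_a|^2$ and $\bar t=\bar x_a\cdot\bar x_b/(r_ar_b)$. The diameter of the cube and (B1) imply
$$\max(c,1-C/s)\le\bar t\le1-c/s.$$
The even indices $j\in[2ks,4ks]$ give $\Psi(\bar t)\ge cs^{k-1/2}$. Dyadic summation of (3) gives $|\Psi|\le Cs^{k-1/2}$ and $|\Psi'|\le Cs^{k+1/2}$ within distance $o(1/s)$ of $\bar t$.

In probability, $|\zeta_a^\parallel|=O((sT)^{-1/2})$ and $|\zeta_a|^2=\mathbb E|\zeta_a|^2+o(1/s)$. Also $|\alpha_a-\alpha_b|=O(s^{-1/2})$, and
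$$t=\big(1-\tfrac12|\alpha_a-\alpha_b|^2\big)\sqrt{(1-p_a)(1-p_b)}.$$
It follows that $t=\bar t+o(1/s)$ in probability. Since $x_a^\perp\cdot x_b^\perp=\zeta_a\cdot\zeta_b-\zeta_a^\parallel\cdot\zeta_b^\parallel$, we obtain
$$1_{\mathcal E}\,T^{k/2}H_{ab}/\lambda=c_{ab}\Big(\sqrt T\sum_i\chi_i\Big)^k+o(1).\tag{D6}$$
Here $c_{ab}\asymp1$ depends only on the states, with bounds independent of $M$. The error tends to zero in probability. It also does so in $L^2$, because (B4) and (B5) bound the fourth moment of the left side, and the sum on the right has bounded moments.

Independence and centering give
$$\mathbb E\Big[W_{ab}\Big(\sum_i\chi_i\Big)^k\Big]=k!\sum_{|S|=k}\prod_{i\in S}\mathbb E\chi_i^2
=T^{-k}\Big[\Big(\frac1T\sum_i\nu_i(\rho_a)\nu_i(\rho_b)\Big)^k+o(1)\Big].$$
Conditionally on a specified common cube, $\rho_a$ and $\rho_b$ are independent and identically distributed. By (B1), the conditional mean of the inner average is
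$$T^{-1}\sum_i(\mathbb E\nu_i)^2\ge1/4.$$
Jensen's inequality and (D6) now yield
$$\mathbb E\,1_{\mathcal E}\mathrm{Tr}(WH^\circ)\ge c\lambda N^2s^{-d/2}T^{-k}\ge cN\lambda .$$

Schatten interpolation gives
$$\mathrm{Tr}(WH^\circ)\le\|W\|_4\|H^\circ\|_1^{1/2}\|H^\circ\|_2^{1/2}.$$
Take expectations and use Hölder's inequality, (D3) and (D5). The result is $\mathbb E\,1_{\mathcal E}\|H^\circ\|_1\ge cN\lambda$, with $c$ independent of $M$. This contradicts (D4) for large $M$. ∎

## Appendix E: Proof of Theorem 2

Put $\lambda=s^{-1/2}$. By Proposition 1, $K=K_0+\Delta$, where $K_0$ is the Gram matrix of $\Theta_s$ and $\Delta_a=\Delta_s(z_a)\asymp\lambda$. In this appendix, $\|g\|$ is the kernel norm for $\Theta_s$.

**A risk inequality.** Define $e=\Delta K^{-1}y$ and $\tau_a=1-\Delta_a(K^{-1})_{aa}\in[0,1)$. By (C3), the leave-one-out residual is $e_a/(1-\tau_a)$. Clipping does not increase the squared residual and bounds it by $4$. Hence
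$$(y_a-[\hat f_{-a}](x_a))^2\le e_a^2+8\tau_a.$$
Moreover,
$$\sum_a\frac{e_a^2}{\Delta_a}\le y^{\mathsf T}K^{-1}y=\min_g\Big\{\sum_a\frac{(y_a-g(z_a))^2}{\Delta_a}+\|g\|^2\Big\},$$
and
$$\sum_a\tau_a\le d_{\rm eff}:=\mathrm{Tr}\,K_0(K_0+c\lambda I)^{-1}.$$
Divide the residual bound by $\Delta_a$, sum, and take expectations. Use exchangeability and subtract $\mathbb E[(y-f^*)^2/\Delta_s(z)]$. For every deterministic $g$, this gives
$$\mathbb E([\hat f]-f^*)^2\le C\Big(\mathbb E(g-f^*)^2+\frac{\lambda\|g\|^2+\mathbb E\,d_{\rm eff}}N\Big).\tag{E1}$$

**Effective dimension.** A feature map for $\Theta_s$ is
$$\Phi(z)=\xi\oplus\bigoplus_j\sqrt{a_j}\,r(z)\gamma(z)^{\otimes j}.$$
The functions $r$ and $\gamma$ extend holomorphically, with bounds uniform in $s$, to a fixed complex neighborhood of $\{|z|^2\le1/2\}$. Their derivatives at real points are real. For real $z$ in this ball and small real $t$, the Hermitian norm therefore satisfies
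$$|\gamma(z+it)|^2\le1-c/s+C|t|^2.$$
Thus $\Phi$ is holomorphic and bounded on a complex ball of radius $c/\sqrt s$ around each data point.

On the ball of half that radius, Cauchy's estimate bounds the error of the degree-$q$ Taylor polynomial by $C2^{-q}$. Cover the support by $Cs^{d/2}$ such balls, and take $q=\lceil\log_2(Ns)\rceil$. Every $\Phi(z_a)$ is then within $C/(Ns)$ of a common subspace of dimension at most $Cs^{d/2}q^D$. The remaining eigenvalues of $K_0$ sum to at most $C/(Ns^2)$. Consequently,
$$d_{\rm eff}\le Cs^{d/2}\log^D(Ns).\tag{E2}$$

For $s=1$, this bound holds for every $\mu$, and $r^2=1+\xi^2$ is constant. Any polynomial in $z$ can then be written as a homogeneous polynomial of even degree in $\gamma$, using its constant last coordinate. It has finite kernel norm by Lemma 1. Taking $g=f^*$ in (E1) proves part (ii).

**Approximation of a Hölder target.** The map $\alpha(z)=\gamma(z)/|\gamma(z)|$ sends $z$ to $(z,\xi)/|(z,\xi)|$. This formula defines a diffeomorphism from $\mathbb R^D$ onto an open hemisphere of $S^D$.

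Multiply an extension of $f^*$ by a smooth cutoff that equals one for $|z|^2\le1/3$ and is supported in $|z|^2<1/2$. Call the result $f$. For even $j\in[2s,4s]$, define an even function on $S^D$ by
$$F_j(\pm\alpha(z))=\frac{f(z)}{r(z)|\gamma(z)|^j},$$
extended by zero. The derivatives of
$$|\gamma|^{-j}=\Big(1+\frac{1-|z|^2}{s(|z|^2+\xi^2)}\Big)^{j/2}$$
are bounded uniformly in $s$ on the support of $f$. Hence the functions $F_j$ have uniformly bounded $\beta$-Hölder norms.

Let $S_j$ be the averaging operator on the sphere with kernel $(\alpha\cdot\alpha')^j/Z_j$, where $Z_j\asymp j^{-D/2}$ is the normalization. For an even smooth $F$, rotational symmetry cancels the linear Taylor term, so
$$\|(I-S_j)F\|_\infty\le Cj^{-1}\|F\|_{C^2}.$$
Since $S_j$ commutes with the generators of rotations, iteration gives $\|(I-S_j)^qF\|_\infty\le Cj^{-q}\|F\|_{C^{2q}}$.

Fix an integer $q>\beta/2$. Mollification in the coordinates $z$, with a kernel having enough vanishing moments, splits $F_j$ into two even functions. One has supremum norm $O(j^{-\beta/2})$. The other has $C^{2q}$ norm $O(j^{q-\beta/2})$. Therefore $\psi_j=\sum_{i<q}(I-S_j)^iF_j$ satisfies
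$$\|\psi_j\|_\infty\le C,\qquad\|S_j\psi_j-F_j\|_\infty\le Cj^{-\beta/2}.$$

Let $\Omega_j$ be the neighborhood of $\pm\alpha(\mathrm{supp}\,\mu)$ of radius $\sqrt{C_2(\log j)/j}$. For a sufficiently large $C_2$, restricting $\psi_j$ to $\Omega_j$ changes $S_j\psi_j$ on the data by $O(j^{-\beta/2})$. The covering assumption bounds the measure of $\Omega_j$ by $Cj^{(d-D)/2}(\log j)^{D/2}$.

Define
$$W_j=Z_j^{-1}\int_{\Omega_j}\psi_j(\alpha')\,\alpha'^{\otimes j}\,d\alpha'.$$
Then $r(z)\langle W_j,\gamma(z)^{\otimes j}\rangle=f^*(z)+O(s^{-\beta/2})$ on the support of $\mu$. Since $S_j$ is a contraction on $L^2$,
$$\|W_j\|^2\le Z_j^{-1}\|\psi_j1_{\Omega_j}\|_{L^2}^2\le Cs^{d/2}(\log4s)^{D/2}.$$

Let $A_s$ be the sum of $a_j$ over even $j\in[2s,4s]$. Lemma 1 gives $A_s\ge c\lambda$. Summing over the same indices, set
$$g(z)=A_s^{-1}\sum_ja_j\,r(z)\langle W_j,\gamma(z)^{\otimes j}\rangle .$$
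This function satisfies $|g-f^*|\le Cs^{-\beta/2}$ on the support, and
$$\lambda\|g\|^2\le\frac\lambda{A_s}\max_j\|W_j\|^2\le Cs^{d/2}(\log4s)^{D/2}.$$
Substituting these bounds and (E2) into (E1) proves part (i). ∎
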